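# The Sharp Observer-Gain Threshold of an Adaptive Visual Tracking Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the condition $\alpha>\gamma/3$ in Wang's adaptive visual tracking controller can be relaxed, where $\alpha$ is the observer gain and $\gamma$ the tracking gain. Under the usual nonsingularity assumptions $\alpha>\gamma/4$ suffices, and our main result is that the constant $1/4$ cannot be lowered. For each $\alpha<\gamma/4$, there are smooth periodic desired trajectories, of arbitrarily small amplitude but possibly high speed, for which the nonlinear closed loop has a periodic solution with nonzero tracking error. There are also such trajectories for which perfect tracking is unstable. This holds for almost all adaptation gains on every serial manipulator that meets three nondegeneracy conditions. It holds for all adaptation gains on a two-joint planar manipulator with known forward kinematics and a tilted uncalibrated camera. The conditions are verified for a three-DOF arm. Convergence at $\alpha=\gamma/4$ is left open.

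## I. Introduction

Image-based visual servoing closes the control loop of a robot directly on pixel coordinates, which reduces the need for calibration [2]. Adaptive manipulator control [3] has been extended to uncertain kinematics [4] and to uncalibrated cameras with time-varying depth [5], [6]. Since differentiated image data are noisy, several schemes also avoid the image-space velocity [7]–[9]. The controller of Wang [1] does so with an observer and constant gains, while adapting to uncertain depth, kinematics and dynamics. Its convergence is proved for $\alpha>\gamma/3$.

However, a condition obtained from one Lyapunov function need not reflect the behavior of the system, and here there are two reasons to suspect that it is superfluous. With a constant-depth model, every $\alpha>0$ works (Theorem 1). With exact frozen parameters and motions of small amplitude, every $\alpha>0$ again works, however fast the motion (Remark 2). To our knowledge, no necessary gain condition has been established for this controller. The later passivity-based designs of [10] have no observer, but they use the image-space velocity.

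In this paper, we show that adaptation and depth variation together make $\alpha=\gamma/4$ a true threshold. Sufficiency above it is a small refinement of [1], and the contribution is the converse. We regard the desired trajectory as an input acting on the errors. To first order, fast motion rotates the error vector without changing its length. We prove that, under nondegeneracy conditions and for almost all adaptation gains, arbitrarily small loops can rotate it into any direction. Hence, if the Lyapunov function increases in even one direction, the desired trajectory can exploit that direction indefinitely.

The classical instabilities of adaptive control [11], [12] arise from disturbances or unmodeled dynamics, neither of which is present here. The effect of fast rotation on linear stability is known, for example from stabilization by rotation [13], where the skew-symmetric matrix can be chosen freely. Here it is dictated by the robot and the camera. The main work is to compute the available rotations, which form a horizontal holonomy group in the sense of [14].

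## II. Kinematics and Dynamics

Consider a serial manipulator with $n$ revolute or prismatic joints that carries $m$ feature points, $n\ge 2m$, in front of a fixed pinhole camera. The $i$-th point has position $r_i(q)$, depth $z_i=d_3^Tr_i+d_0$, and image $x_i=h_i/z_i$, where $h_i=\bar Dr_i+\bar d\in\mathbb R^2$. Let $x,h,z$ be the stacked vectors, and let $Z=\mathrm{diag}[z_iI_2]$ and $X=\mathrm{diag}[x_i]$. Then

$$Z\dot x=J(q,x)\dot q,\qquad J(q,x)=J_z^\perp-X\,\partial z/\partial q,\qquad J_z^\perp=\partial h/\partial q. \tag{1}$$

We work in a connected open set $U$ of configurations on which all $z_i>0$ and $J=J(q,x(q))$ has full row rank. The model has the following standard properties.

*Property 1:* We have $h=\Psi(q)a_z^\perp+\text{const}$ and $z=\Phi(q)a_z$, where $a=(a_z^\perp,a_z)\in\mathbb R^P$ is unknown. The entries of $\Psi$ and $\Phi$ are known polynomials in the joint displacements and the sines and cosines of the joint angles.

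*Property 2:* The dynamics are $M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau$, with $M$ uniformly positive definite and $\dot M-2C$ skew-symmetric. Moreover, $M\ddot q_r+C\dot q_r+g=Y_d(q,\dot q,\dot q_r,\ddot q_r)a_d$ for a constant vector $a_d$.

Define

$$F(q)=[\Psi,\,-X\Phi],\qquad b_0=(a_z^\perp,0),\qquad \mathcal H(q)=\mathrm{range}\,J^T .$$

Then $\dot Fa=0$ and $\dot Fb_0=\dot h$. The distribution $\mathcal H$ consists of the joint velocities that the generalized inverse $J^+$ can produce.

*Assumption 1:*

1. $\mathcal H$ is bracket generating at some configuration.
2. $J_z^\perp J^T$ is nonsingular at some configuration, and no $z_i$ is constant.
3. If $b\in\mathbb R^P$ and a scalar function $\lambda$ satisfy $\dot Fb=\lambda(q)\dot h$ for all $q$ in a nonempty open set and all $\dot q\in\mathcal H(q)$, then $b\in\mathrm{span}\{a,b_0\}$.

*Remark 1:* Let $\mathbb F$ be the field of rational functions in the variables of Property 1. Each condition concerns the vanishing of certain minors that lie in $\mathbb F$, so it does not depend on $U$.

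For $n=2m$, condition 1 is automatic. Given condition 2, condition 3 then says that $Fb$ is constant only if $b$ is parallel to $a$, which is identifiability up to scale. Indeed, in the local coordinates $h$, the equation $\partial(Fb)/\partial h=\lambda I$ forces $\lambda$ to be constant.

## III. Observer-Based Adaptive Control and a Sufficient Gain Condition

Let $x_d,\dot x_d,\ddot x_d$ be bounded, and let $x_o$ be the observer state. Write

$$e=x-x_d,\qquad e_o=x_o-x,\qquad e_s=e+e_o.$$

Substituting the estimate $\hat a$ for $a$ in $Z,\dot Z,J$ gives $\hat Z,\hat{\dot Z},\hat J$. With $\hat J^*=\hat J(q,(x_o+x_d)/2)$, the controller of [1] is

$$\begin{aligned}
\dot x_o&=w_o-\alpha e_o, & w_o&=\hat Z^{-1}\big[\hat J(q,x)\dot q-\tfrac12\hat{\dot Z}e_s\big],\\
\dot q_r&=\hat J^{*+}\hat Zv, & v&=\dot x_d-\gamma e_s,\\
\tau&=-\hat J^{*T}K\hat J^*s+Y_d\hat a_d,\quad & s&=\dot q-\dot q_r,\\
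\dot{\hat a}&=\Gamma(W^Te-W_o^Te_o), & \dot{\hat a}_d&=-\Gamma_dY_d^Ts.
\end{aligned}\tag{2}$$

Here $\alpha,\gamma>0$, and $K$, $\Gamma_d$ and $\Gamma=\mathrm{diag}[\Gamma_z^\perp,\Gamma_z]$ are symmetric positive definite. For constant $b=(b^\perp,b_z)$, let $Z_b$ be $Z$ with $b_z$ in place of $a_z$. The regressors are defined by

$$W_ob=\dot\Psi b^\perp-Z_bw_o-\dot Z_b\big(x+\tfrac12e_s\big),\qquad 
Wb=\dot\Psi b^\perp-Z_bv-\tfrac12\dot Z_b(x_o+x_d).$$

In the notation of [1], $W_o=[Y_z^\perp,-Y_z^*]$ and $W=[Y_z^\perp,-Y_z^{**}]$.

Put $\chi=\hat J^*s$ and $\Delta a=\hat a-a$. The definitions give $W_o\hat a=0$ and $W\hat a=\chi$. Evaluating $W_oa$ and $Wa$ by (1), we recover the error equations of [1]:

$$\begin{aligned}
Z\dot e_o+\tfrac12\dot Z(e_o+e)&=-\alpha Ze_o+W_o\Delta a,\\
Z\dot e+\tfrac12\dot Z(e-e_o)&=-\gamma Ze_s-W\Delta a+\chi,\\
M\dot s+Cs&=-\hat J^{*T}K\chi+Y_d(\hat a_d-a_d).
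\end{aligned}\tag{3}$$

The same two identities also yield

$$\dot e_s=-\gamma e_s-\alpha e_o+\hat Z^{-1}(\chi-\hat{\dot Z}e),\qquad 
\frac{d}{dt}\big(\hat a^T\Gamma^{-1}\hat a\big)=2e^T\chi. \tag{4}$$

Call a solution *regular* if it exists for all $t\ge0$, $q$ stays in a compact subset of $U$ (angles taken modulo $2\pi$), and $\hat Z$ and $\hat J^*\hat J^{*T}$ are uniformly positive definite.

*Theorem 1:* Along a regular solution, $e\to0$ and $\dot e\to0$ in each of the following cases:

1. $\alpha>\gamma/4$;
2. $0<\alpha\le\gamma/4$, with $|\dot z_i|\le\alpha z_i$ and $|\hat{\dot z}_i|\le\alpha\hat z_i$ for all $i$ and $t$.

*Proof:* As in [1], [3], the function $\frac12s^TMs+\frac12(\hat a_d-a_d)^T\Gamma_d^{-1}(\hat a_d-a_d)$ has derivative $-\chi^TK\chi$. Hence $s$ and $\hat a_d$ are bounded and $\chi\in\mathcal L_2$. The function

$$V=\tfrac12\big(e_o^TZe_o+e^TZe+\Delta a^T\Gamma^{-1}\Delta a\big),$$

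also taken from [1], satisfies

$$\dot V=-Q+e^T\chi,\qquad Q=\alpha e_o^TZe_o+\gamma e^TZe_o+\gamma e^TZe. \tag{5}$$

In case 1, $Q$ is uniformly positive definite in $(e_o,e)$.

In case 2, replace $V$ by $V+\frac{\gamma}{2\alpha}e_s^TZe_s$. Set $\omega_i=\dot z_i/z_i$ and $\hat\omega_i=\hat{\dot z}_i/\hat z_i$. By (4), apart from terms containing $\chi$, the $i$-th feature contributes to the derivative

$$\begin{aligned}
&z_i\Big[-\alpha|e_{o,i}|^2+\frac\gamma\alpha\hat\omega_ie_{o,i}^Te_{s,i}-\frac\gamma\alpha\Big(\alpha+\gamma+\hat\omega_i-\frac{\omega_i}2\Big)|e_{s,i}|^2\Big]\\
&\qquad\le-z_i\Big[\alpha|e_{o,i}|^2-\gamma|e_{o,i}||e_{s,i}|+\frac{7\gamma^2}{8\alpha}|e_{s,i}|^2\Big].
\end{aligned}$$

The last expression is negative definite.

In both cases Young's inequality bounds the derivative by $-c(|e|^2+|e_o|^2)+c'|\chi|^2$ with $c,c'>0$. Thus $e,e_o\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat a\in\mathcal L_\infty$. Equations (1)–(3) then bound, in turn, $\dot q_r$, $\dot q$, $\dot x$, $\dot x_o$, $\dot{\hat a}$, $\ddot q_r$, $\dot s$ and $\ddot x$. Barbalat's lemma completes the proof. ∎

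## IV. Necessity of the Gain Condition

### A. Steering the errors by the desired trajectory

By (3) and (4), the conditions

$$s=0,\qquad \hat a_d=a_d,\qquad \hat a^T\Gamma^{-1}\hat a=a^T\Gamma^{-1}a \tag{6}$$

are preserved by the closed loop. All solutions constructed below satisfy (6), so $K$ and $\Gamma_d$ are arbitrary.

On this set, regard $v$ as an input and $x_d$ as a state governed by $\dot x_d=v+\gamma e_s$. Every smooth trajectory of this control system is a solution of the original closed loop for the resulting $x_d$.

Choose $T\in\mathbb R^{P\times(P-1)}$ with $T^T\Gamma^{-1}T=I$ and $T^T\Gamma^{-1}a=0$. Define $\xi=(p,y,\theta)\in\mathbb R^N$, where $N=4m+P-1$, by

$$p=Z^{1/2}(e_o+e)/\sqrt2,\qquad y=Z^{1/2}(e_o-e)/\sqrt2,\qquad \theta=T^T\Gamma^{-1}\hat a.$$

Near $\hat a=a$, the pair $(q,\xi)$ gives coordinates for the control system, and $\Delta a=T\theta+O(|\theta|^2)$. At $\xi=0$ we have $w_o=v=\dot x$ and $W=W_o=\dot F$. Let $E_1,\dots,E_{2m}$ be the columns of $J^+Z$. Equations (2) and (3) become

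$$\dot q=\sum_kv_k\big[E_k+O(|\xi|)\big],\qquad 
\dot\xi=A\xi+\sum_kv_k\big[\Omega_k\xi+O(|\xi|^2)\big], \tag{7}$$

with smooth remainders that do not depend on $v$. Here

$$A=\mathrm{diag}[A_0\otimes I_{2m},\,0],\qquad 
A_0=-\frac12\begin{bmatrix}\alpha+2\gamma&\alpha\\ \alpha-2\gamma&\alpha\end{bmatrix},$$

and $\Omega_k(q)$ is the value at $\dot q=E_k$ of the skew-symmetric matrix

$$\Omega=\begin{bmatrix}0&\Lambda&0\\-\Lambda&0&G\\0&-G^T&0\end{bmatrix},\qquad 
\Lambda=\tfrac12Z^{-1}\dot Z,\qquad G=\sqrt2\,Z^{-1/2}\dot FT. \tag{8}$$

Note that $\xi^TA\xi=-Q$, which takes both signs exactly when $\alpha<\gamma/4$.

View $E_k$ as a directional derivative and set $\nabla_k=E_k-\Omega_k$. Every iterated commutator of these operators is a vector field plus a skew-symmetric matrix. We say that the *rank condition* holds at $q_0$ if the $\nabla_k$ and their iterated commutators span $\mathbb R^n\times so(N)$ there. This condition involves $\Gamma$, but not $\alpha$ or $\gamma$.

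*Lemma 1:* Let $\alpha<\gamma/4$, and let the rank condition hold at $q_0$. For every $\varepsilon>0$ there is $\delta>0$ such that the following hold, with $C^\infty$ desired trajectories and with solutions satisfying (6) and $|q-q_0|+|\xi|<\varepsilon$ throughout.

- **(a)** If $0<|\xi_0|,|\xi_1|\le\delta$, some desired trajectory drives $(q_0,\xi_0)$ to $(q_0,\xi_1)$ in finite time.
- **(b)** If $0<|\xi_0|\le\delta$, then for some periodic desired trajectory the solution from $(q_0,\xi_0)$ is regular and periodic, with $e\not\equiv0$.
- **(c)** For some periodic desired trajectory, the closed loop has a periodic solution with $\xi\equiv0$ that has the Floquet multiplier $2$ and is therefore unstable.

*Proof:* We use two standard facts about a bracket-generating family of vector fields on a connected $d$-dimensional manifold [15]. Any two points are joined by a composition of its flows (Chow–Rashevskii). From any point, some composition of flows has rank $d$ as a function of the flow times (Krener). The perturbation step below follows the idea of normal reachability in [16].

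Substitute $\xi=\varrho\eta$ in (7). The resulting system is smooth in $\varrho$. At $\varrho=0$ it has drift $(0,A\eta)$ and input fields $(E_k,\Omega_k\eta)$. Call the flow of one input field, for a time of either sign, a *move*. Call the flow of the drift for a positive time a *pause*.

Let $U_0$ be a small ball about $q_0$ on which the rank condition holds. The assignment $E-\Omega\mapsto(E,\Omega\eta)$ takes commutators to Lie brackets. Hence the input fields are bracket generating on each manifold $U_0\times\{|\eta|=c\}$, $c>0$, and moves join any two of its points.

Choose $\eta_\pm$ with $\pm\eta_\pm^TA\eta_\pm>0$. A short pause starting from a multiple of $\eta_+$ or $\eta_-$ multiplies $|\eta|$ by any prescribed factor slightly above or below $1$, respectively. The derivative of this factor with respect to the duration is nonzero. Alternating moves and at least one such pause, we can therefore join $(q_0,\eta_0)$ to $(q_0,\eta_1)$ for any nonzero $\eta_0,\eta_1$.

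Append a composition of moves of rank $n+N-1$, followed by its inverse, and treat all flow times as independent variables. The appended moves vary the endpoint in every direction that preserves $|\eta|$, and the last pause varies $|\eta|$. So the endpoint map has rank $n+N$.

Realize each pause by $v=0$. Realize a move of flow time $t_j$ along the $k$-th field by the pulse $v_k=t_j\beta(t/\ell)/\ell$, where $\beta$ is a smooth bump supported in $(0,1)$ with unit integral. In the time $t/\ell$, the drift is multiplied by $\ell$. The endpoint is thus smooth in the flow times and in $(\ell,\varrho,\eta_0)$, including at $\ell=\varrho=0$. By the implicit function theorem, the transfer can be made exactly for all small $\ell>0$ and $\varrho\ge0$, and for all nearby pairs $(\eta_0,\eta_1)$.

Cover the compact set $\{|\eta_0|=1,\ \frac12\le|\eta_1|\le2\}$ by finitely many such neighborhoods. We obtain $\delta,c>0$ such that (a) holds whenever $|\xi_0|\le\delta$ and $\frac12\le|\xi_1|/|\xi_0|\le2$, with $q\in U_0$ and $|\xi|\le c|\xi_0|$ along the way. The inputs vanish near their endpoints, so they concatenate smoothly. Choosing $U_0$ and $\delta$ small proves (a).

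For (b), steer $\xi_0$ to a state with $e\ne0$, steer back, and repeat. The solution is regular because it stays close to $(q_0,0)$.

For (c), take $\varrho=0$, $\ell>0$ and $\eta_1=2\eta_0$. Repeat the resulting loop $q(t)$ and set $x_d=x(q(t))$. With this $x_d$ fixed, $v=\dot x_d+O(|\xi|)$. The first variation of $\xi$ therefore obeys the same linear equation as $\eta$, whose monodromy matrix has the eigenvalue $2$. Since $(q,x_o,\hat a)\mapsto\xi$ is a submersion on the invariant set (6), this eigenvalue is a multiplier of the closed loop. ∎

### B. The rank condition for a general manipulator

Fix a field of functions that contains the coefficients of the $\nabla_k$ and is closed under differentiation. Let $\mathcal L$ be the span, over this field, of the $\nabla_k$ and their iterated commutators. It is closed under commutators, and it is unchanged if the $E_k$ are replaced by another basis of $\mathcal H$ over the field.

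The elements of $\mathcal L$ with zero vector-field part form a Lie algebra $\mathfrak h\subset so(N)$, and $[\nabla_k,\mathfrak h]\subset\mathfrak h$. If $\mathcal H$ is bracket generating and $\mathfrak h=so(N)$, analyticity gives the rank condition on an open dense set.

Write $u\wedge w=uw^T-wu^T$. For skew-symmetric $S$, we have $[S,u\wedge w]=Su\wedge w+u\wedge Sw$.

*Lemma 2:* Let $\mathfrak g\subset so(N)$ be a Lie algebra over a field containing $\mathbb R$. Suppose that $\mathfrak g\supset so(\mathcal V)$, where $\mathcal V$ is spanned by real vectors and $\dim\mathcal V\ge3$. Then, for some subspace $\mathcal W\subset\mathcal V^\perp$,

$$\mathfrak g=so(\mathcal V)\oplus(\mathcal V\wedge\mathcal W)\oplus\big(\mathfrak g\cap so(\mathcal V^\perp)\big),\qquad so(\mathcal V\oplus\mathcal W)\subset\mathfrak g.$$

*Proof:* Bracketing with $so(\mathcal V)$ annihilates $so(\mathcal V^\perp)$ and acts on the first factor of $\mathcal V\wedge\mathcal V^\perp$. For orthonormal $u_1,u_2,u_3$, we have $(u_1\wedge u_2)(u_2\wedge u_3)=u_1u_3^T$. So products of elements of $so(\mathcal V)$ span all linear maps of $\mathcal V$, which gives the decomposition. The inclusion follows from $[u\wedge w,u\wedge w']=-w\wedge w'$ for a unit vector $u\in\mathcal V$ and $w,w'\in\mathcal W$. ∎

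We can now state the main result.

*Theorem 2:* Under Assumption 1, there is a proper algebraic subset of the block-diagonal gains $\Gamma$ with the following property. For every $\Gamma$ outside it, conclusions (a)–(c) of Lemma 1 hold for all $0<\alpha<\gamma/4$ and all $q_0$ in an open dense subset of $U$.

*Proof:* Let the columns of $T_0$ be an orthonormal basis of the Euclidean orthogonal complement of $a$, with the first column in $\mathrm{span}\{a,b_0\}$. Put $G_0=\sqrt2Z^{-1/2}\dot FT_0$. We have $\dot Fa=0$ and $TT^T=\Gamma-aa^T/(a^T\Gamma^{-1}a)$. Hence the constant change of variables $\theta\mapsto T_0^TT\theta$ turns the blocks $G$ and $-G^T$ of (8) into $G_0$ and $-(T_0^T\Gamma T_0)G_0^T$.

The rank condition is thus the nonvanishing of some minor of size $n+N(N-1)/2$, and these minors are polynomial in $\Gamma$ and analytic in $q$. It suffices to establish the condition for one pair $(q,\Gamma)$.

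Take $\Gamma=I+c\,b_0b_0^T$ with $c\ge0$, which is block diagonal. Then $T_0^T\Gamma T_0=\mathrm{diag}[\sigma^2,I]$, where $\sigma\ge1$ is arbitrary. After rescaling the first parameter coordinate, we are back in the form (8), with $G=G_0\,\mathrm{diag}[\sigma,I]$. The first column of $G_0$ is a nonzero constant multiple of $Z^{-1/2}\dot h$.

Let $\mathbb K=\mathbb F(\sqrt{z_1},\dots,\sqrt{z_m})$. By condition 2, we may choose the basis $E_k$ of $\mathcal H$ over $\mathbb K$ so that this column equals the $k$-th unit vector at $\dot q=E_k$. Let $\mathbf y_1,\dots,\mathbf y_{2m},\mathbf t$ be the coordinate vectors of $y$ and $\theta_1$, and let $\mathcal V$ be their span. Then

$$\nabla_k=E_k-\sigma\Omega_k^0-\Omega_k^1,\qquad \Omega_k^0=\mathbf y_k\wedge\mathbf t,\qquad \Omega_k^1\in\mathcal V\wedge\mathcal V^\perp.$$

Treat $\sigma$ as an indeterminate and form $\mathfrak h$ over $\mathbb K(\sigma)$. Consider the elements $S=S_0+\sigma^{-1}S_1+\cdots$ of $\mathfrak h$ that have no pole at $\sigma=\infty$. Their leading terms $S_0$ form a Lie algebra $\mathfrak h_0$ over $\mathbb K$, and

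$$[\nabla_k,S]=-\sigma[\Omega_k^0,S_0]+\big(E_kS_0-[\Omega_k^1,S_0]-[\Omega_k^0,S_1]\big)+O(\sigma^{-1}). \tag{9}$$

We prove in four steps that $\mathfrak h_0=so(N)$.

*Step 1: $so(\mathcal V)\subset\mathfrak h_0$.* By condition 1, the brackets of the $E_k$ of length at most some $l_0$ span $\mathbb K^n$. Take $l\ne k$ and $4j+1>l_0$. Since $\mathrm{ad}^2_{\Omega_l^0}\Omega_k^0=-\Omega_k^0$, the matrix part of $\mathrm{ad}_{\nabla_l}^{4j}\nabla_k$ has leading term $-\sigma^{4j+1}\Omega_k^0$.

Cancel its vector-field part by a $\mathbb K$-combination of commutators of length at most $l_0$. These have lower degree in $\sigma$, so $\Omega_k^0\in\mathfrak h_0$. The $\Omega_k^0$ generate $so(\mathcal V)$. Let $\mathcal W$ be the subspace that Lemma 2 associates with $\mathfrak h_0$.

*Step 2: $\mathcal W$ has a constant basis.* Take $w\in\mathcal W$ and $l\ne k$, and apply (9) with $S_0=\mathbf y_l\wedge w$. The term of order $\sigma$ vanishes, so the expression in parentheses lies in $\mathfrak h_0$.

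Consider its component in $\mathcal V\wedge\mathcal V^\perp$. The term $[\Omega_k^1,S_0]$ contributes nothing, and $[\Omega_k^0,S_1]$ contributes only to $\mathrm{span}\{\mathbf y_k,\mathbf t\}\wedge\mathcal V^\perp$. The coefficient of $\mathbf y_l$ therefore shows that $E_kw\in\mathcal W$.

By condition 1, $\mathcal W$ is then closed under every $\partial/\partial q_j$. The derivatives of its reduced echelon basis lie in $\mathcal W$ and vanish in all pivot positions. Hence they are zero.

*Step 3: the form of $\Omega_k^1$ modulo $\mathcal W$.* Let $\mathcal M=(\mathcal V\wedge\mathcal V^\perp)/(\mathcal V\wedge\mathcal W)$. For $S_0\in so(\mathcal V)$, choose $S\in\mathfrak h$ with leading term $S_0$. Let $\varphi(S_0)\in\mathcal M$ be the class of the $\mathcal V\wedge\mathcal V^\perp$ component of $S_1$. This is well defined, because two choices of $S_1$ differ by an element of $\mathfrak h_0$. Expanding commutators in $\mathfrak h$ gives

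$$\varphi([S_0',S_0])=[S_0',\varphi(S_0)]-[S_0,\varphi(S_0')]. \tag{10}$$

Whitehead's first lemma [17, Ch. III] applies to a linear map satisfying (10) from a semisimple Lie algebra of characteristic zero to a finite-dimensional module. It states that $\varphi(S_0)=[S_0,B]$ for a fixed $B\in\mathcal M$.

For constant $S_0\in so(\mathcal V)$, dividing (9) by $-\sigma$ gives

$$\varphi([\Omega_k^0,S_0])=[\Omega_k^0,\varphi(S_0)]-[S_0,\Omega_k^1].$$

Compare this with (10). No nonzero element of $\mathcal M$ is annihilated by $so(\mathcal V)$, so

$$\Omega_k^1=\varphi(\Omega_k^0)=[\Omega_k^0,B]\quad\text{in }\mathcal M. \tag{11}$$

*Step 4: $\mathcal W=\mathcal V^\perp$.* Otherwise, Step 2 provides a nonzero constant vector $\nu=(p,0,\theta)\in\mathcal V^\perp$ orthogonal to $\mathcal W$. Applying (11) to $\nu$ gives $\Omega_k^1\nu=\Omega_k^0B\nu$. Put $b=T_0\theta$, which is orthogonal to $a$ and $b_0$ because $\theta_1=0$. The $y$ components, multiplied by $Z^{1/2}$, read

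$$\sqrt2\,\dot F_ib-\frac{\dot z_i}{2\sqrt{z_i}}\,p_i=\lambda\dot h_i,\qquad \dot q\in\mathcal H,\quad i=1,\dots,m, \tag{12}$$

for a single $\lambda\in\mathbb K$. Here $F_i$ and $p_i$ are the blocks belonging to feature $i$.

We claim that $\sqrt{z_i}\notin\mathbb F$. By condition 2, $z_i$ depends on some joint variable $q_j$. If this joint is prismatic, $z_i$ has degree one in $q_j$. If it is revolute, $z_i$ is affine in $(\cos q_j,\sin q_j)$, and so has simple poles at $\pm\sqrt{-1}$ as a function of $\tan(q_j/2)$. In neither case is $z_i$ a square.

Since $\mathbb K/\mathbb F$ is Galois, some automorphism $\psi$ fixes $\mathbb F$ and reverses the sign of $\sqrt{z_i}$. Evaluate (12) on the columns of $J^T$, whose entries lie in $\mathbb F$, and subtract its image under $\psi$:

$$-\frac{\dot z_i}{\sqrt{z_i}}\,p_i=(\lambda-\psi\lambda)\dot h_i.$$

On $\mathcal H$, the left side has rank at most one, while $\dot h_i$ has rank two by condition 2. Thus both sides vanish. By conditions 1 and 2, $\dot z_i$ is not identically zero on $\mathcal H$, so $p_i=0$ for every $i$. Now (12) and condition 3 give $b\in\mathrm{span}\{a,b_0\}$, and hence $b=0$. This contradicts $\nu\ne0$.

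Lemma 2 now gives $\mathfrak h_0=so(N)$. Elements with independent leading terms are independent, so $\mathfrak h=so(N)$ as well. Some minor of the required size is therefore nonzero at some $q\in U$ and $\sigma\ge1$, and Lemma 1 completes the proof. ∎

### C. A system with no exceptional adaptation gains

Theorem 2 does not exclude that a specially tuned $\Gamma$ restores convergence. The following system excludes this.

Let $n=2$ and $m=1$. The feature moves in a plane, with known plane coordinates $r(q)\in\mathbb R^2$. Thus $h=\bar Dr+\bar d$ and $z=d^Tr+d_0$. The camera is tilted, meaning that $d\ne0$. The estimated parameters are the four entries of $\bar D$ and the three entries of $(d,d_0)$, so $N=10$.

*Theorem 3:* For this system and every positive definite $\Gamma=\mathrm{diag}[\Gamma_z^\perp,\Gamma_z]$, conclusions (a)–(c) of Lemma 1 hold for all $0<\alpha<\gamma/4$ and all $q_0$ in an open dense subset of $U$.

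*Proof:* Complete $z$ to affine coordinates $(z,w)$ on the plane. Then $x=c_2+(c_0+wc_1)/z$, where $c_0,c_1\in\mathbb R^2$ are independent because $J$ is nonsingular. Modulo constants, $Fb$ ranges over the six-dimensional space of functions

$$zu_1+wu_2+(\beta_0+\beta_1w)(c_0+wc_1)/z,\qquad u_1,u_2\in\mathbb R^2,\quad\beta_0,\beta_1\in\mathbb R.$$

The kernel of this parametrization is therefore $\mathbb Ra$, and

$$\sqrt2FT=\text{const}+zL_1+wL_2+H(w)/z,\qquad H(w)=(c_0+wc_1)(n_0+wn_1)^T,$$

where $n_0$, $n_1$ and the rows of $L_1,L_2$ form a basis of $\mathbb R^6$.

Let $\mathcal J$ be the matrix in (8) with $\Lambda=I$ and $G=0$. Let $\langle L\rangle$ be the one with $\Lambda=0$ and $G=L$. In the coordinates $u=\sqrt z$ and $w$, the generators of $\mathcal L$ are $\partial_u-\Omega_u$ and $\partial_w-\Omega_w$, where

$$\Omega_u=u^{-1}\mathcal J+2\langle L_1\rangle-2u^{-4}\langle H\rangle,\qquad 
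\Omega_w=u^{-1}\langle L_2\rangle+u^{-3}\langle H'\rangle. \tag{13}$$

First, we show that the real Lie algebra $\mathfrak g$ generated by the coefficients of the monomials in (13) is $so(10)$. These coefficients are multiples of

$$\mathcal J,\quad\langle L_1\rangle,\quad\langle L_2\rangle,\quad\langle c_0n_0^T\rangle,\quad\langle c_0n_1^T+c_1n_0^T\rangle,\quad\langle c_1n_1^T\rangle.$$

The fourth matrix and its bracket with $\mathcal J$ generate the rotations of the span of $(c_0,0,0)$, $(0,c_0,0)$ and $(0,0,n_0)$. Enlarge this span to a maximal subspace $\mathcal V$ with $so(\mathcal V)\subset\mathfrak g$. By Lemma 2, $\mathcal V$ is invariant under $\mathfrak g$.

Applying the fifth matrix to $(0,0,n_0)$ shows that $(0,c_1,0)\in\mathcal V$. So $\mathcal V$ contains all $y$ directions. Applying the six matrices to these gives all $p$ and $\theta$ directions. Thus $\mathfrak g=so(10)$.

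Next, form $\mathfrak h$ over $\mathbb R(u,w)$. It is nonzero, since the commutator of the two generators has the $(p,\theta)$ block $u^{-2}L_2+u^{-4}H'$. Let $\Pi$ be the orthogonal projection of $so(10)$ onto $\mathfrak h$ for the trace inner product. In a constant orthonormal basis, $\Pi$ is a matrix of rational functions.

The operators $\partial_u-\mathrm{ad}\,\Omega_u$ and $\partial_w-\mathrm{ad}\,\Omega_w$ preserve $\mathfrak h$. By skew-symmetry they also preserve $\mathfrak h^\perp$. Hence

$$\partial_u\Pi=[\mathrm{ad}\,\Omega_u,\Pi],\qquad \partial_w\Pi=[\mathrm{ad}\,\Omega_w,\Pi]. \tag{14}$$

We now use the standard pole-order argument for linear differential equations. Suppose that an irreducible polynomial other than $u$ occurs in the denominators of $\Pi$, with maximal order $j\ge1$. Then it occurs with order $j+1$ in one of the partial derivatives, but with order at most $j$ on the right of (14). This is impossible, so the entries of $\Pi$ are polynomials in $u,u^{-1},w$.

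Since $\Pi=\Pi^T=\Pi^2$, these entries are bounded by $1$ on the whole half-plane $u>0$. They are therefore constant. By (14), the range of $\Pi$ is invariant under every coefficient in (13), and so is a nonzero ideal of $\mathfrak g=so(10)$. This algebra is simple. Thus $\mathfrak h=so(10)$, and Lemma 1 applies. ∎

*Remark 2:* The small-amplitude failure needs both depth variation and adaptation.

1. Case 2 of Theorem 1 covers a constant-depth model. It also shows that, in conclusion (b), the true or estimated relative depth rate must at times exceed $\alpha$.
2. Freeze $\hat a=a$ and take $s=0$. Rotating each pair $(p_i,y_i)$ by the angle $\frac12\ln[z_i/z_i(q_0)]$ removes $\Lambda$ from the error equations. For $q$ near $q_0$, what remains is a uniformly small perturbation of $A_0\otimes I$, whose eigenvalues are $-\alpha$ and $-\gamma$. The errors then decay at any speed of motion.

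Parameter projection does not prevent the failure if $a$ is interior to the projection set, since it is never activated on our solutions when $\varepsilon$ is small.

*Remark 3:* The threshold is a property of the design (2), and a modified design can move it. For $\mu>0$, replace $e_s$ by $e_o+e/\mu$ in $w_o$ and $W_o$, and use $\dot{\hat a}=\Gamma(W^Te-\mu W_o^Te_o)$. Weighting the first term of $V$ by $\mu$ gives (5) with $\mu\alpha$ in place of $\alpha$. Regular solutions then converge whenever $4\mu\alpha>\gamma$.

*Remark 4:* At $\alpha=\gamma/4$, equation (5) shows that $V$ is nonincreasing on the set (6), so conclusion (a) fails. Under the rank condition, (a) therefore holds if and only if $\alpha<\gamma/4$. We have not decided whether all regular solutions converge at equality.

## V. A Three-DOF Example

In this section, we verify Assumption 1 for an elbow manipulator with the camera placement and unknown parameters described in [1, Sec. IV]. The link lengths $l_1,l_2,l_3$, the camera offset $d_C$ and the scaled focal length $\kappa$ are arbitrary positive numbers. With $q_{23}=q_2+q_3$, let

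$$\rho=l_2\cos q_2+l_3\cos q_{23},\qquad \zeta=l_1+l_2\sin q_2+l_3\sin q_{23}.$$

Then

$$z=d_C+\rho\cos q_1,\qquad h=\kappa(\rho\sin q_1,\ \zeta),\qquad a_z^\perp=\kappa(l_2,l_3),\qquad a_z=(l_2,l_3,d_C).$$

By Remark 1, we may test the conditions at any convenient posture. Take the arm nearly upright and slightly bent, with $\rho=0$, $\zeta>0$, and $\sin q_1\sin q_2\sin q_3\sin q_{23}\ne0$. There $J$ has rank two and $\mathcal H=\{\dot q_1=0\}$. The rates $\dot\rho,\dot\zeta$ are independent, and $\dot h=\kappa(\dot\rho\sin q_1,\dot\zeta)$. This proves condition 2.

Near this posture, let $(k_2,k_3)$ be the rates of joints 2 and 3 that give $\dot\rho=\rho+d_C\cos q_1$ and $\dot\zeta=\zeta$. The joint velocity $(-d_C\sin q_1,\rho k_2,\rho k_3)$ gives $(\dot h,\dot z)=\rho(h,z)$, so it spans $\ker J$. Hence $\mathcal H$ is the kernel of

$$\omega=-d_C\sin q_1\,dq_1+\rho\,(k_2dq_2+k_3dq_3).$$

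At $\rho=0$ and $q_1=\pi/2$, the vector $(k_2,k_3)$ is nonzero and orthogonal to the nonzero gradient of $\rho$. Therefore

$$\omega\wedge d\omega=-d_C\,dq_1\wedge d\rho\wedge(k_2dq_2+k_3dq_3)\ne0,$$

which proves condition 1.

For condition 3, take $\rho=0$ and $q_1=\pi/4$, and put $f=\Phi b_z/z$. The identity $\dot Fb=\lambda\dot h$ becomes

$$\dot\Psi\big[b^\perp-(\lambda+f)a_z^\perp\big]=h\dot f.$$

The first component of $h$ vanishes here. The first row of $\dot\Psi$ is $-\sin q_1\,(\dot q_2\sin q_2,\ \dot q_{23}\sin q_{23})$, which takes every value in $\mathbb R^2$. Thus $b^\perp=(\lambda+f)a_z^\perp$ at this posture.

The second row then gives $\dot f=0$, that is, $\dot\Phi(b_z-fa_z)=0$. As before, the first two entries of $b_z-fa_z$ must vanish. The third vanishes because $\Phi(b_z-fa_z)=0$. Hence $b\in\mathrm{span}\{a,b_0\}$.

Theorem 2 therefore applies, and $q_0$ can be chosen with $\rho\sin q_3\ne0$. There the position Jacobian is invertible, so Assumptions 1 and 2 of [1] hold as stated. The convergence theorem of [1] thus cannot be extended to any $\alpha<\gamma/4$.

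## VI. Conclusion

In this paper, we have shown that $1/4$ is the exact constant in the gain condition for the controller of [1]. Above this ratio, the tracking errors of all regular solutions converge. Below it, desired trajectories of arbitrarily small amplitude can sustain periodic tracking errors and destabilize perfect tracking. This holds for almost all adaptation gains under Assumption 1, and for all adaptation gains in the planar system of Theorem 3. Convergence at the threshold itself, and the least speed that causes failure below it, remain open.
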